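# The Limits of Learning the Pareto Front in Bundle Recommendation with Cosine Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurately the Pareto front can be learned in the recommender system of Öner, Karakurt, Eryılmaz and Tekin (2018), which scores bundles of $K$ out of $N$ items by average rating and cosine diversity. For a fixed number of users and $N\ge K^3$, the best additive accuracy attainable in polynomially many time steps is $\Theta(1)$ for covering the front and $\Theta(\sqrt K)$ for identifying all of its members. A polynomial-time algorithm attains both orders. We also show that the $O(NK^3\log T)$ regret bound stated for this application is false, and that no fair algorithm can restore it. COMO-UCB has linear regret on three items, and for fixed $K$ every consistent fair algorithm has regret $\Omega(N^K\log T)$ on instances whose gaps do not shrink with $N$.

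## 1. Introduction

In a combinatorial multi-armed bandit, an action is a set of arms. When the rewards of the arms add up, one observation is informative about many actions, and the regret depends on the number of arms rather than the number of actions (Gai et al., 2012). In a multi-objective bandit, rewards are vectors, and a fair learner spreads its selections over the Pareto front (Drugan & Nowé, 2013).

Öner et al. (2018) joined these models and proposed the algorithm COMO-UCB. One of their applications is recommending bundles that are both well liked and diverse, for which their Corollary 2 states an $O(NK^3\log T)$ regret bound. However, their cosine diversity is computed from the ratings of the whole bundle. The reward of an item therefore depends on the items shown with it, so their general theorem does not apply. This paper asks what can be learned in this application.

We first prove that diversity is concave on fractional bundles, and that its distance from a tangent plane is bounded above and below in terms of one quadratic form. The plane and the form can be learned by using $K-2$ slots of each bundle as a reference and two slots as probes. Although the objectives range over $[0,K]$, this covers the front within an absolute constant. It also gives a set that contains the entire front and no bundle with gap larger than $O(\sqrt K)$.

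We then prove that neither order can be improved in polynomially many steps, even with unlimited computation. In particular, a learner may be unable to tell whether a bundle is exactly Pareto optimal or is beaten by $\Omega(\sqrt K)$ in both objectives. Finally, we derive the consequences for regret.

## 2. Related Work

Kveton et al. (2015) give tight regret bounds for linear semi-bandits with correlated arms. Chen et al. (2016) allow nonlinear rewards but require independent arms. Our problem has both nonlinearity and correlation.

The closest work is that of Simchowitz et al. (2016), where the reward is the maximum of $K$ correlated bits. They hide a dependent set among independent arms and force the learner to examine essentially all $\binom NK$ actions. The gap in their construction is at most $2^{-K}$, and they ask whether low-order statistics suffice when gaps are moderate. We borrow their idea of a hidden parity and answer the corresponding question for cosine diversity. Chen et al. (2021) use a related construction to prove $\Omega(\sqrt{N^KT})$ adversarial regret for fixed $K$.

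Our identification criterion is that of Auer et al. (2016), and our covering criterion follows Zuluaga et al. (2016). Kone et al. (2023) treat both, and Kone et al. (2025) study identification in linear models. With linear rewards, both tasks can be solved to any inverse-polynomial accuracy by estimating the parameters, so the separation found here does not occur. Xu & Klabjan (2023) and Guan & Xu (2026) relate Pareto regret to single-objective regret, and Xu (2026) studies balanced sampling of the front.

Optimizing a concave relaxation and then rounding is a known method for coverage functions (Ageev & Sviridenko, 2004; Karimi et al., 2017). We combine it with online gradient ascent (Zinkevich, 2003) and dependent rounding (Deville & Tillé, 1998; Srinivasan, 2001). To our knowledge, the inequalities for cosine diversity, the quadratic test for membership in the front, and the matching accuracy bounds are new.

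## 3. Problem Description

There are $N$ items and $M\ge2$ users. A *bundle* is a set of $K$ items, where $2\le K<N$, and we identify it with its indicator vector. The convex hull of the bundles is
$$\mathcal H=\Big\{a\in[0,1]^N:\sum_i a_i=K\Big\}.$$

As in Öner et al. (2018), each user $j$ has an unknown distribution of rating vectors $U_j\in\{0,1\}^N$. These distributions form an *instance*. Rating vectors are independent across users and time steps. At each step the learner selects a bundle and observes all ratings of its items. The rewards of a selected item $i$ are
$$X_i^{(1)}=\frac1M\sum_jU_{ji},\qquad X_i^{(2)}=\frac1{M(M-1)}\sum_{\substack{j\ne l\\U_{ji}=U_{li}=1}}\left(1-\frac{\tilde U_j\cdot\tilde U_l}{\|\tilde U_j\|\,\|\tilde U_l\|}\right),$$
where $\tilde U_j$ is the restriction of $U_j$ to the bundle. The reward of a bundle is the sum over its items.

**Remark.** Öner et al. describe $X_i^{(2)}$ in words as the diversity of the users who liked item $i$. We have written this restriction into the sum, which also makes every cosine well defined. Our lower bounds remain valid if only the rewards are observed.

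Let $(U,V)$ be the ratings of a uniformly random ordered pair of distinct users. Put
$$W_i=(U_i,V_i,U_iV_i),\qquad v(a)=\sum_ia_iW_i=(x,y,z).$$
This vector lies in the cone $\mathcal C=\{0\le z\le\min(x,y)\}$. On $\mathcal C$ define
$$h(v)=\frac{z^2}{\sqrt{xy}},\qquad g(v)=z-h(v),$$
with $h=0$ when $z=0$. Since $0\le h\le z$, both functions are continuous. A pair of users contributes its cosine distance once for each of the $z$ items that both like. Hence, with $p_i=\mathbb EU_i$, the mean rewards are
$$\mu_a^{(1)}=p\cdot a,\qquad \mu_a^{(2)}=\mathbb E\,g(v(a)).$$
These formulas define $\mu_a\in[0,K]^2$ for every $a\in\mathcal H$.

The *gap* of a bundle $a$ is
$$\Delta_a=\max_{\text{bundles }b}\ \min_{j\in\{1,2\}}\big(\mu_b^{(j)}-\mu_a^{(j)}\big).$$
Bundles with zero gap are *super Pareto optimal* (SPO) and form the *super Pareto front* (SPF). We write $\Delta_{\min}$ for the smallest positive gap. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{a(t)}$. An algorithm is *consistent* if $\mathbb E\,\mathrm{Reg}(T)=o(T^b)$ for every $b>0$ on every instance.

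**Definition 1 (Covering and identification).** Let $\hat{\mathcal O}$ be a set of bundles, each with gap at most $\epsilon$.

(i) It *$\epsilon$-covers* the SPF if, for every bundle $a$, some $b\in\hat{\mathcal O}$ has $\mu_b^{(j)}\ge\mu_a^{(j)}-\epsilon$ for both $j$.

(ii) It *$\epsilon$-identifies* the SPF if it contains every SPO bundle.

**Definition 2 (Optimal accuracy).** We denote by $\epsilon_{\rm cov}(T)$ and $\epsilon_{\rm id}(T)$ the infimum of the $\epsilon$ for which some algorithm solves the respective task in $T$ steps, with probability at least $2/3$ on every instance.

Identification is the task associated with fairness. Uniform selection from an identifying set treats all SPO bundles equally and never loses more than $\epsilon$ in a step.

## 4. The Tangent Plane Algorithm

For a reference point $\bar v=(\bar x,\bar y,\bar z)\in\mathcal C$ with $\bar z>0$, let $\alpha=\bar z/\bar x$, $\beta=\bar z/\bar y$ and $\sigma=\sqrt{\alpha\beta}$. The tangent plane of $h$ at $\bar v$ and its remainder are
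$$\ell(v)=\sigma\Big(2z-\frac{\alpha x+\beta y}2\Big),\qquad R(v)=h(v)-\ell(v).$$
We also define the quadratic form
$$q(v)=\begin{cases}\beta(z-\alpha x)^2+(z-\beta y)^2,&\beta\le\alpha,\\(z-\alpha x)^2+\alpha(z-\beta y)^2,&\beta>\alpha,\end{cases}$$
and write $q(\cdot,\cdot)$ for its symmetric bilinear form.

Fix a failure probability $\delta\in(0,1/2)$. Let $\Lambda=\lceil C\log(N/\delta)\rceil$, where $C$ is a sufficiently large absolute constant, and let $n=N^2K^2\Lambda$. The subroutine below learns the objective $f_\lambda(a)=\lambda\mu_a^{(1)}+(1-\lambda)\mu_a^{(2)}$ over a polytope $\mathcal P\subseteq\mathcal H$.

> **Algorithm 1: TANGENT$(\lambda,\mathcal P)$**
>
> Choose any $a_1\in\mathcal P$. For $t=1,\dots,n$:
>
> 1. Draw $K-2$ reference items from the distribution $a_t/K$ and two uniform probe items $I,J\in[N]$, all independently.
> 2. Recommend any bundle containing these items. Choose a random pair of users $(U,V)$.
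> 3. Let $\bar v$ be $(1,1,1)$ plus the sum of $W_i$ over the reference items, counted with multiplicity. Let $\ell_t,R_t,q_t$ be the functions associated with $\bar v$.
> 4. With $\omega_t(i)=\lambda U_i+(1-\lambda)(U_iV_i-\ell_t(W_i))$, set
> $$\hat w_t=N\omega_t(I)e_I,\qquad \hat Q_t=(1-\lambda)N^2q_t(W_I,W_J)\,e_Ie_J^\top.$$
> 5. Let $a_{t+1}$ be the Euclidean projection of $a_t+N^{-1}\sqrt{2K/n}\,\hat w_t$ onto $\mathcal P$.
>
> Return the averages $\bar a,\hat w,\hat Q$ of $a_t,\hat w_t,\hat Q_t$ over $t\le n$.

**Identification.** Run TANGENT$(\lambda,\mathcal H)$ for each $\lambda\in\{0,1/K,\dots,1\}$. Output the set of bundles $a$ that pass both of the following tests in at least one run:
$$\hat w\cdot a\ge\max_{b\in\mathcal H}\hat w\cdot b-114,\qquad a^\top\hat Qa\le900K.\tag{1}$$
This set may be exponentially large, so it is represented by the tests themselves.

**Covering.** First observe each item $K^2\Lambda$ times to obtain an empirical estimate $\hat p$ of $p$. For each $\tau\in\{0,\dots,K\}$ such that $\mathcal P_\tau=\{a\in\mathcal H:\hat p\cdot a\ge\tau\}$ is nonempty, run TANGENT$(0,\mathcal P_\tau)$. Round its output $\bar a$ independently $K\Lambda$ times, using Lemma 2 below with weights $\hat p$. Play each resulting bundle $K^2\Lambda$ times, and output those that are empirically Pareto optimal within this list.

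## 5. Accuracy Analysis

**Theorem 1.** *On every instance, with probability at least $1-\delta$, the identification procedure $(64\sqrt K+116)$-identifies the SPF and the covering procedure $114$-covers it. Both use $O(N^2K^3\log^2(N/\delta))$ steps and polynomial computation.*

*Proof.* The resource bounds follow from the description. For accuracy, we begin with three properties of the remainder.

**Lemma 1.** *For every reference point $\bar v$ and every $v\in\mathcal C$:*

*(i) $R(v)\ge0$;*

*(ii) $R(v)^2\le\frac92q(v)$ and $q(v)\le8\max(x,y)R(v)$;*

*(iii) $R(v)\le12\sum_{r=1}^3(v_r-\bar v_r)^2/\bar v_r$.*

*Proof.* By continuity and symmetry, assume $z>0$ and $\beta\le\alpha$. Put $x'=\alpha x$, $y'=\beta y$ and $z'=\sqrt{x'y'}$. Expanding the squares gives
$$R=R_1+R_2,\qquad R_1=\frac{(z-z')^2}{\sqrt{xy}},\qquad R_2=\frac\sigma2\big(\sqrt{x'}-\sqrt{y'}\big)^2,$$
which proves (i).

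We also have $R=(h-\sigma z)+\frac\sigma2(x'+y'-2z)$ and
$$h-\sigma z=z\sqrt{z/x}\,\big(\sqrt{z/y}-\sqrt\beta\big)+z\sqrt\beta\,\big(\sqrt{z/x}-\sqrt\alpha\big).$$
Here $z|\sqrt{z/y}-\sqrt\beta|\le\sqrt{z/y}\,|z-y'|\le|z-y'|$, and the analogous bound holds for $x$. Since $\sigma\le\sqrt\beta\le1$,
$$R\le\tfrac32\big(|z-y'|+\sqrt\beta\,|z-x'|\big).\tag{2}$$
Squaring gives the first part of (ii).

For the second part, let $m=\max(x,y)$. Then $(z-z')^2\le mR_1$. Both $y'$ and $\beta x'$ are at most $\sigma m$, so both $(z'-y')^2$ and $\beta(z'-x')^2$ are at most $2mR_2$. Hence $q\le4mR_1+8mR_2$.

For (iii), let $d=\max_r|v_r/\bar v_r-1|$. Each of $x',y',z',z$ is within $d\bar z$ of $\bar z$. If $d\ge1/2$, then (2) gives $R\le6d\bar z\le12d^2\bar z$. If $d<1/2$, then $x',y',\sqrt{xy}\ge\bar z/2$, so $R_1\le8d^2\bar z$ and $R_2\le d^2\bar z$. In both cases (iii) follows from $\bar z\le\bar v_r$. ∎

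By (i) and (iii), $h$ has a supporting plane at every point with $z>0$. Thus $h$ is convex, and $g$ and $f_\lambda$ are concave. The next two lemmas show that rounding a fractional bundle, and sampling its tangent plane, each cost only a constant.

**Lemma 2.** *Given $a\in\mathcal H$ and weights $u\in[0,1]^N$, one can efficiently sample a bundle $b$ such that $u\cdot b\ge u\cdot a-1$ always, and $\mathbb E\mu_b^{(2)}\ge\mu_a^{(2)}-36$.*

*Proof.* Sort the items by decreasing weight. Repeatedly take the first two fractional coordinates and transfer a mean-zero random amount between them, so that both stay in $[0,1]$ and at least one becomes integral. Each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale. Hence $\mathbb Eb=a$ and $\mathrm{Cov}(b_i,b_j)\le0$ for $i\ne j$.

The sum of a prefix changes only when that prefix has exactly one fractional coordinate left. Its total change is therefore at most one. Summation by parts gives $|u\cdot(b-a)|\le1$.

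Now fix $(U,V)$. The covariance bound gives $\mathrm{Var}(v_r(b))\le v_r(a)$. If $v_3(a)>0$, then Lemma 1(iii) with reference point $v(a)$ yields
$$g(v(a))-\mathbb Eg(v(b))=\mathbb ER(v(b))\le36.$$
If $v_3(a)=0$, both terms on the left vanish. Averaging over $(U,V)$ completes the proof. ∎

We will use the elementary bound
$$\mathbb E\frac1{1+\mathrm{Bin}(m,\theta)}\le\frac1{(m+1)\theta}.\tag{3}$$
Let $\mathbb E_t$ denote expectation given the history before step $t$.

**Lemma 3.** *In Algorithm 1, $\mathbb E_tR_t(v(a_t))\le72$.*

*Proof.* Condition also on $(U,V)$, and let $u=\frac{K-1}Kv(a_t)$. Then $\bar v_r-1$ has distribution $\mathrm{Bin}(K-2,v_r(a_t)/K)$. By (3), $u_r^2\,\mathbb E[1/\bar v_r]\le u_r$. Also $\mathbb E\bar v_r\le u_r+1$. Consequently,
$$\mathbb E\frac{(u_r-\bar v_r)^2}{\bar v_r}=u_r^2\,\mathbb E\frac1{\bar v_r}-2u_r+\mathbb E\bar v_r\le1.$$
Lemma 1(iii) gives $\mathbb ER_t(u)\le36$. By homogeneity, $R_t(v(a_t))\le2R_t(u)$. ∎

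**One run of TANGENT.** Define
$$w_t=\mathbb E_t\hat w_t,\qquad Q_t=\mathbb E_t\hat Q_t,\qquad D_t(a)=(1-\lambda)\mathbb E_tR_t(v(a)),$$
and let $w,Q,D$ be their averages over $t\le n$. The probes are independent of the ratings and of the reference items. Therefore $w_t=\mathbb E_t\omega_t$ and $a^\top Q_ta=(1-\lambda)\mathbb E_tq_t(v(a))$. In particular, $f_\lambda(a)=w_t\cdot a-D_t(a)$. Lemma 1 and Jensen's inequality give, for every $a\in\mathcal H$,
$$f_\lambda(a)=w\cdot a-D(a),\qquad D(a)\ge0,\qquad \tfrac29D(a)^2\le a^\top Qa\le8KD(a).\tag{4}$$

Consider the entries of $\hat w-w$ and $\hat Q-Q$, and the number $\frac1n\sum_t(\hat w_t-w_t)\cdot a_t$. Each is an average of martingale differences whose absolute values and conditional variances are at most $4N^2$. By the inequality of Freedman (1975), each exceeds $1/K$ in absolute value with probability at most
$$2\exp\left(-\frac{n/K^2}{8N^2+8N^2/(3K)}\right)\le2e^{-\Lambda/10}.$$
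With probability at least $1-\delta/2$, none of these deviations occurs in any run. We work on this event. For all $a\in\mathcal H$,
$$|(\hat w-w)\cdot a|\le1,\qquad |a^\top(\hat Q-Q)a|\le K.\tag{5}$$

Online gradient ascent with step size $\eta$, diameter $d$ and gradient norms at most $G$ has regret at most $d^2/(2\eta)+\eta nG^2/2$ (Zinkevich, 2003). Here $d\le\sqrt{2K}$, and $G\le N$ because $\omega_t(i)\in[0,1]$. Thus the average regret is at most $N\sqrt{2K/n}\le1$. Using Lemma 3 and then concavity, every $a\in\mathcal P$ satisfies
$$f_\lambda(a)\le w\cdot a\le\frac1n\sum_tw_t\cdot a_t+3\le\frac1n\sum_tf_\lambda(a_t)+75\le f_\lambda(\bar a)+75.\tag{6}$$

**Identification.** Write $f_\lambda^*=\max_{\mathcal H}f_\lambda$ and $w^*=\max_{b\in\mathcal H}w\cdot b$. By (6), $f_\lambda^*\le w^*\le f_\lambda^*+75$.

Let $a$ be SPO. For each $a'\in\mathcal H$, Lemma 2 with weights $p$ provides a bundle that is at most $36$ below $a'$ in both objectives. That bundle cannot strictly beat $a$ in both objectives, so
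$$\max_{a'\in\mathcal H}\ \min_{\lambda\in[0,1]}\big(f_\lambda(a')-f_\lambda(a)\big)\le36.$$
The expression is continuous, concave in $a'$ and affine in $\lambda$. By the minimax theorem, some $\lambda$ has $f_\lambda^*-f_\lambda(a)\le36$. Moving $\lambda$ to the nearest grid point increases this bound to at most $37$. In the corresponding run,
$$(w^*-w\cdot a)+D(a)=w^*-f_\lambda(a)\le112.$$
Both terms on the left are nonnegative. By (4) and (5), $a$ passes both tests in (1).

Conversely, if a bundle $a$ passes both tests in some run, then
$$\Delta_a\le f_\lambda^*-f_\lambda(a)\le(w^*-w\cdot a)+D(a)\le116+\sqrt{\tfrac92\cdot901K}\le116+64\sqrt K.$$

**Covering.** A random variable in $[0,K]$ is at least its mean minus one with probability at least $1/(K+1)$. Together with Lemma 2 and Hoeffding's inequality, this shows that the following all hold with probability at least $1-\delta/2$:

- $\|\hat p-p\|_\infty\le1/K$.
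- Every output $\bar a$ has a rounding $b$ in the list with $\mu_b^{(2)}\ge\mu_{\bar a}^{(2)}-37$.
- Both means of every listed bundle are estimated within one.

Given a bundle $a$, take $\tau=\lfloor\hat p\cdot a\rfloor$, and let $b$ be such a rounding from run $\tau$. By (6), $\mu_b^{(2)}\ge\mu_a^{(2)}-112$. Also $\mu_b^{(1)}\ge\tau-2\ge\mu_a^{(1)}-4$.

Some output bundle is empirically at least as good as $b$ in both objectives, so it covers $a$ within $114$. Moreover, $b$ does not beat any output bundle by more than $2$ in both objectives. Hence $a$ does not beat any output bundle by more than $114$ in both. Since $a$ was arbitrary, all output gaps are at most $114$. ∎

## 6. Lower Bounds

Our constructions share one structure. There are disjoint sets of items $G_1,\dots,G_n$ with $n\ge K$, a base instance $\nu$, and an alternative $\nu^F$ for each $k$-element set $F\subseteq[n]$. A bundle *exposes* $F$ if it meets every $G_c$ with $c\in F$. A bundle that does not expose $F$ will have the same observation distribution under $\nu$ and $\nu^F$.

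**Lemma 4.** *Each bundle exposes at most a fraction $(K/n)^k$ of the sets $F$. For every $T$-step algorithm, there is an $F$ for which the distributions of its history and output under $\nu$ and $\nu^F$ have total variation distance at most $T(K/n)^k$.*

*Proof.* The fraction is at most $\binom Kk/\binom nk\le(K/n)^k$. By averaging, some $F$ is exposed under $\nu$ with probability at most $T(K/n)^k$. Couple the two executions until $F$ is first exposed. ∎

### 6.1. Identification

**Theorem 2.** *Let $k\ge2$, $K\ge2^{10}k16^k$ and $N\ge K^2$. If $T<\frac13(N/K^2)^k$, then*
$$\epsilon_{\rm id}(T)\ge\frac{4^{-k}}{512M^2}\sqrt{K/k}.$$

The construction has a core of about $\sqrt K$ items that both users may like. The core contributes diversity only if the users also like other items of the bundle. A hidden parity determines whether this is guaranteed.

*Proof.* First let $M=2$. Choose an integer
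$$s\in\big[\tfrac14\sqrt{K/k},\ \tfrac12\sqrt{K/k}\big),\qquad s\equiv K\pmod{2k},$$
and write $K=s+2km$. The assumption on $K$ makes this possible and gives $4^{-k}s\ge8$ and $s^2<K/(4k)\le m$.

There are $s$ core items and $n=\lfloor(N-s)/(2m)\rfloor\ge N/K$ groups $G_c$ of $2m$ items each. Half of each group is assigned to each user. Any remaining items are never liked.

Each user independently draws a uniform $\xi\in\{0,1\}^n$ and a bit $\zeta$. The user likes the core if $\zeta=1$, likes their own half of $G_c$ if $\xi_c=1$, and likes nothing else. Under $\nu$, the bit $\zeta$ is independent of $\xi$ and has mean $1/8$. Under $\nu^F$,
$$\Pr(\zeta=1\mid\xi)=\tfrac14\,\mathbf 1\Big\{\sum_{c\in F}\xi_c\text{ is odd}\Big\}.$$
Omitting any $\xi_c$ with $c\in F$ makes the two distributions equal, so Lemma 4 applies.

In all these instances, core items have mean rating $1/8$ and group items have mean rating $1/4$. A bundle with $j$ core items has $z=j$ with probability $1/64$, and $z=0$ otherwise. Its diversity is $j/64-\mathbb Eh$. Let $S_F$ be the bundle consisting of the core and the groups indexed by $F$.

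*Under $\nu^F$, the bundle $S_F$ is SPO.* A user who likes the core has $\xi_c=1$ for some $c\in F$. Thus $z>0$ implies $x,y\ge m$, and
$$\mu_{S_F}^{(2)}\ge\frac{s-s^2/m}{64}>\frac{s-1}{64}.$$
Every bundle that omits a core item has smaller diversity. No bundle that contains the core has a larger rating.

*Under $\nu$, the bundle $S_F$ has a large gap.* With probability $4^{-k}/64$, both users like the core and nothing else in $S_F$. In that case $h=s$. Setting $d=\lfloor4^{-k}s/2\rfloor$, we obtain $\mu_{S_F}^{(2)}\le(s-2d)/64$.

Let $S'$ contain $s-d$ core items and $2km+d$ items from distinct groups, at least $km$ of them assigned to each user. This is possible because $n\ge K$. Conditional on $z>0$, inequality (3) bounds both $\mathbb E[1/x]$ and $\mathbb E[1/y]$ by $1/m$. The same bound then holds for $\mathbb E[(xy)^{-1/2}]$. Therefore
$$\mu_{S'}^{(2)}\ge\frac{s-d-1}{64},\qquad \mu_{S'}^{(1)}=\mu_{S_F}^{(1)}+\frac d8.$$
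It follows that
$$\Delta_{S_F}\ge\frac{d-1}{64}\ge\frac{4^{-k}s}{256}\ge\frac{4^{-k}}{1024}\sqrt{K/k}.$$

An algorithm with better accuracy must include $S_F$ with probability at least $2/3$ under $\nu^F$, and at most $1/3$ under $\nu$. This holds for every $F$, so Lemma 4 gives $T\ge\frac13(n/K)^k\ge\frac13(N/K^2)^k$.

For $M>2$, let the other users like nothing. This multiplies the two objectives by $2/M$ and $2/(M(M-1))$. The SPF is unchanged, and each gap retains at least a fraction $2/M^2$ of its value. ∎

**Remark.** The bound also holds if only the ordinary Pareto front must be included. Modify $\nu^F$ so that, with an arbitrarily small probability, a user likes exactly $S_F$. Then $S_F$ is the unique rating maximizer among bundles containing the core, so it is Pareto optimal. The change in total variation is arbitrarily small.

Theorem 2 uses users with different distributions, as the model permits. A polynomial separation from covering persists without this freedom.

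**Theorem 3.** *For each $k\ge2$ there is $c_k>0$ with the following property. If $K$ is sufficiently large, $N\ge K^2$ and $T<\frac13(N/K^2)^k$, then $\epsilon_{\rm id}(T)\ge c_kK^{1/6}$ for every $M\ge2$, even when the users are known to be identically distributed.*

*Proof.* Let $\theta>0$ be small in terms of $k$. Use the same core, groups and distributions of $(\xi,\zeta)$, now with $s\in[\theta K^{1/6}/2,\theta K^{1/6}]$ and $K=s+2km$. Define $d$, $S_F$ and $S'$ as before, and put $\pi=\theta K^{-2/3}$.

With probability $1/2$, a user is an *enthusiast*, who likes exactly the group items. Otherwise the user is *regular* and draws $(\xi,\zeta)$. A regular user likes the core if $\zeta=1$, and independently likes each item of each group with $\xi_c=1$ with probability $\pi$. Lemma 4 still applies. Core items have rating $1/16$, and group items have rating $1/2+\pi/4$.

Two enthusiasts contribute no diversity. Hence a bundle $S$ with $j$ core items and $j'$ group items has
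$$\mu_S^{(2)}=j/256+bj'-H_S,\qquad H_S=\mathbb E[h;\ \text{not both enthusiasts}],$$
where $b=\pi/4+\pi^2/16\le\pi$.

We bound $H_S$ for $S_F$ under $\nu^F$ and for $S'$ under $\nu$.

- If one user is an enthusiast, then $h\le z^{3/2}\sqrt{2/K}$, and $z$ is stochastically dominated by $\mathrm{Bin}(K,\pi)$. For $K\pi\ge1$ we have $\mathbb Ez^2\le2(K\pi)^2$, so this case contributes $O(\theta^{3/2})$.
- If both users are regular, split $z=z_0+z_1$ into core and group items. Then $h\le2z_0^2/\sqrt{xy}+2z_1$. Conditional on $z_0>0$, inequality (3) gives $\mathbb E[(xy)^{-1/2}]\le1/(m\pi)$. This case contributes at most $2s^2/(m\pi)+2K\pi^2=O(k\theta)$.

Choose $\theta$ so that $\pi$ and these bounds on $H_S$ are below $1/512$. Under $\nu^F$, omitting core items lowers $j/256+bj'$ by at least $1/512$, so $S_F$ is again SPO. Under $\nu$, we have $H_{S_F}\ge4^{-k}s/256\ge2d/256$. Thus $S'$ beats $S_F$ by at least $(d-1)/256=\Omega_k(K^{1/6})$ in both objectives. Lemma 4 completes the proof. ∎

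### 6.2. Covering and Fair Regret

**Theorem 4.** *Let $2\le k\le K$ with $k\ne K-1$, let $N\ge4K$, and put $T_0=(N/(2K))^k$. There is a number $\gamma\ge2^{-O(k)}$, depending only on $k$, and an instance $\nu$ with identically distributed users, two SPO bundles and $\Delta_{\min}\ge\gamma$, such that the following hold for every $\rho>0$.*

*(i) If $T<T_0/3$, then $\epsilon_{\rm cov}(T)\ge\gamma$.*

*(ii) Suppose that under $\nu$ an algorithm selects each SPO bundle at least $\rho T$ times in expectation by step $T$. If $T\le\rho T_0/2$, then $\mathbb E\,\mathrm{Reg}(T)\ge\rho\gamma T$ on some instance.*

*(iii) If a consistent algorithm satisfies this selection condition for all large $T$, then under $\nu$,*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\log T}\ge\frac{\rho\gamma T_0}M.$$

*Proof.* We use the following rating distribution on a set of items. With probability $1-\eta$ a user likes all of them, and otherwise likes a uniformly random subset. Let $\varphi_\eta(j)$ be the mean of $g$ for two independent such users on $j$ items.

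**Lemma 5.** *Let $0<\eta\le1/2$ and $\kappa=2^{-k-2}k^{-5/2}$. Then $\varphi_\eta(j)/j$ is nondecreasing, and it lies in $[\eta/20,2\eta]$ for $j\ge2$. Moreover,*
$$\varphi_\eta(j)\le(j/k-\kappa)\varphi_\eta(k)\qquad(1\le j<k).$$

*Proof.* We have $g\le j$, and $g=0$ unless some user draws a random subset. Hence $\varphi_\eta(j)\le2\eta j$.

Since $g$ is concave and homogeneous, $v=\sum_{i\le j}W_i$ satisfies
$$g(v)\ge\frac1{j-1}\sum_{i\le j}g(v-W_i).\tag{7}$$
Taking expectations proves monotonicity. The lower bound follows from $\varphi_\eta(2)\ge\eta(1-\eta)(1-1/\sqrt2)\ge\eta/10$.

For $j=k$, consider the event that one user likes all items and the other likes exactly one. It has probability at least $\eta k2^{-k}$. On this event, the slack in (7) is $(k-1)^{-1/2}-k^{-1/2}\ge k^{-3/2}/2$. Thus
$$\frac{\varphi_\eta(k)}k-\frac{\varphi_\eta(k-1)}{k-1}\ge\eta2^{-k-1}k^{-3/2}\ge\kappa\varphi_\eta(k).$$
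Monotonicity gives the last claim. ∎

**The base instance.** Partition the items into departments $\mathcal N_1,\dots,\mathcal N_4$ of sizes $k$, $n$, $k$ and $K-k$, where $n=N-K-k\ge N/2$. A user belongs to department $r$ with probability $r/10$. The user rates its items as above, with parameter $\eta_r$, and likes nothing else.

Users from different departments have $z=0$. A bundle with $j_r$ items from department $r$ therefore has diversity $\sum_r(r/10)^2\varphi_{\eta_r}(j_r)$. Set
$$\tau=4^{-k-2}k^{-1/2},\qquad \eta=\eta_2=\frac{\tau}{100k},\qquad \eta_4=\frac14,$$
$$\Phi=0.04\,\varphi_\eta(k),\qquad \gamma=\min\{\kappa\Phi,\ 0.01\eta\tau\}.$$
By Lemma 5, $\gamma\ge2^{-O(k)}$ and $\Phi+2\gamma\le3\Phi\le0.24\eta k\le0.01\varphi_{0.1}(k)$. By continuity, we can choose $\eta_1,\eta_3\in(0,0.1]$ with
$$0.01\varphi_{\eta_1}(k)=\Phi+2\gamma,\qquad 0.09\varphi_{\eta_3}(k)=\Phi+\gamma.$$
The item ratings $(r/10)(1-\eta_r/2)$ increase by at least $0.05$ from each department to the next.

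Let $A=\mathcal N_4\cup\mathcal N_1$ and $B=\mathcal N_4\cup\mathcal N_3$. We claim that $B$ beats every bundle other than $A$ and $B$ by at least $\gamma$ in both objectives. This is immediate for ratings. For diversity, there are two cases.

- Suppose the bundle contains $\mathcal N_4$. If its other $k$ items lie in $\mathcal N_2$, they contribute $\Phi$. If they meet at least two departments, then by Lemma 5 they contribute at most $(1-2\kappa)(\Phi+2\gamma)\le\Phi$.
- Suppose it omits $e\ge1$ items of $\mathcal N_4$, so that $K-k\ge2$. By Lemma 5, it loses at least $0.16e/80=0.002e$ in that department. Its other items contribute at most $6\Phi+0.08\eta(k+e)\le0.001e$.

The claim follows. Since $A$ maximizes diversity and $B$ maximizes rating, the SPF is $\{A,B\}$ and $\Delta_{\min}\ge\gamma$.

**The alternatives.** Take the sets $G_c$ to be the single items of $\mathcal N_2$. For a $k$-set $F\subseteq\mathcal N_2$, obtain $\nu^F$ by reweighting the random subset drawn in department 2 with the density $1-\frac12(-1)^x$, where $x$ is the number of liked items in $F$. Every marginal that omits an item of $F$ is unchanged. Thus Lemma 4 applies, and all mean ratings are unchanged.

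Let $x\sim\mathrm{Bin}(k,1/2)$. We have $\mathbb E(-1)^x=\mathbb E[(-1)^xx]=0$ and
$$x^{3/2}=\frac3{4\sqrt\pi}\int_0^\infty(e^{-ux}-1+ux)\,u^{-5/2}\,du.$$
Consequently,
$$\mathbb E[(-1)^xx^{3/2}]=\frac{3\cdot2^{-k}}{4\sqrt\pi}\int_0^\infty(1-e^{-u})^ku^{-5/2}\,du\ge4^{-k-1},$$
where the last step keeps only $u\ge1$.

A user who likes all of $F$ and a user who likes $x$ of its items have $g=x-x^{3/2}/\sqrt k$. Within department 2, both users draw random subsets with probability $\eta^2$, and then $0\le g\le k$. The reweighting therefore increases the diversity of $\mathcal N_4\cup F$ by at least
$$0.04\big(\eta(1-\eta)4^{-k-1}k^{-1/2}-\eta^2k\big)\ge0.04\eta\tau\ge4\gamma.$$
This bundle also has a rating at least $0.05$ above that of $A$. Hence $\Delta_A\ge2\gamma$ under every $\nu^F$.

**The three claims.** For $\epsilon<\gamma$, an $\epsilon$-cover must contain $A$ under $\nu$ and exclude it under $\nu^F$. Lemma 4 proves (i).

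For (ii), Lemma 4 gives an $F$ with total variation distance at most $\rho/2$. Under $\nu^F$, the algorithm then selects $A$ at least $\rho T/2$ times in expectation, each at a cost of at least $2\gamma$.

For (iii), let $T_F$ count the steps that expose $F$, and let $Z$ be the fraction of steps that select $A$. Each user's likelihood ratio lies in $[1/2,3/2]$, so an exposing step contributes at most $M$ to the Kullback–Leibler divergence. Other steps contribute nothing. The chain rule and the data-processing inequality for a $[0,1]$-valued statistic (Garivier et al., 2019) give
$$M\,\mathbb E_\nu T_F\ge\mathbb E_\nu[Z]\log\frac1{\mathbb E_{\nu^F}Z}-\log2.$$
Consistency implies $\mathbb E_{\nu^F}Z\le T^{-1+o(1)}$. Hence $\mathbb E_\nu T_F\ge(\rho/M-o(1))\log T$ for every $F$.

An exposing bundle meets $\mathcal N_2$, so it has gap at least $\gamma$ under $\nu$. It exposes at most a fraction $1/T_0$ of the sets $F$. Averaging over $F$ proves (iii). ∎

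## 7. Applications to the Recommender System

### 7.1. Optimal Accuracy

The upper and lower bounds match for every polynomial budget of sufficiently high degree.

**Corollary 1.** *Fix $M\ge2$ and $c\ge4$. For all sufficiently large $K$ and all $N\ge K^3$,*
$$\epsilon_{\rm cov}(N^c)=\Theta(1),\qquad \epsilon_{\rm id}(N^c)=\Theta(\sqrt K).$$
*The upper constants are absolute, and the lower constants depend only on $c$ and $M$.*

*Proof.* With $\delta=1/3$, Theorem 1 uses $O(N^3\log^2N)$ steps, which is at most $N^c$. For the lower bounds, apply Theorems 2 and 4(i) with $k=\lceil3c\rceil+3$, using $N/(2K)\ge N/K^2\ge N^{1/3}$. ∎

### 7.2. The Regret Bound

Corollary 2 of Öner et al. (2018) has a coefficient of $\log T$ that is linear in $N$ when $K$ and the gaps are fixed. Theorem 4(iii) with $k=K$ shows that every consistent algorithm that gives both SPO bundles a constant share of its selections has coefficient $\Omega(N^K)$. This is the order obtained by treating each bundle as a separate arm (Drugan & Nowé, 2013). Since $K$ is arbitrary, no polynomial in $N$, $K$ and $1/\Delta_{\min}$ bounds the coefficient for such algorithms.

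Some fairness condition is necessary here. The gap of a bundle never exceeds its loss in rating, so a learner that ignores diversity inherits single-objective regret bounds. For COMO-UCB itself, we can refute the stated bound directly.

Recall that COMO-UCB adds a bonus to the empirical means of item $i$. The bonus is a common decreasing function of the observation count $m_i$. After $N$ initial steps, the algorithm selects uniformly from the SPF of the summed indices.

**Proposition 1.** *For $N=3$ and $K=M=2$, there is an instance on which COMO-UCB has $\mathbb E\,\mathrm{Reg}(T)\ge(1-1/\sqrt2)(T-1)/8$ for all $T\ge6$.*

*Proof.* Let one user always like $\{1,2\}$ and the other always like $\{1\}$. Put $c_0=1-1/\sqrt2$. The bundles $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have means $(3/2,c_0)$, $(1,0)$ and $(1/2,0)$. Thus $\mathrm{Reg}(T)=c_0m_3(T)$.

Items 2 and 3 always report zero diversity. If $m_3(t)\le t/2$, then $m_3(t)\le m_2(t)$, so the diversity index of $\{1,3\}$ is at least that of $\{1,2\}$. Some bundle containing item 3 therefore maximizes this index and belongs to the estimated SPF. For $t\ge3$, the next step then selects item 3 with probability at least $1/2$.

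On every trajectory, either $m_3(T)>T/4$, or this argument applies at all $t\in[T/2,T)$. In the latter case, the conditional probabilities of selecting item 3 sum to at least $(T-1)/4$. Their sum over all steps has expectation $\mathbb Em_3(T)$. Hence $2\,\mathbb Em_3(T)\ge(T-1)/4$. ∎

These results do not contradict the general theorem of Öner et al. for linear rewards. They also do not affect their alternative recommender model, which measures diversity by the variance of each item's ratings.

## 8. Conclusion

We showed that, with polynomially many steps, the Pareto front of rating and cosine diversity can be covered to accuracy $\Theta(1)$ but identified only to accuracy $\Theta(\sqrt K)$. We also showed that fair learning with logarithmic regret can be as costly as treating all bundles separately. The identification bound is tight for a fixed number of users with arbitrary distributions. For identically distributed users, our results place the optimal accuracy between orders $K^{1/6}$ and $\sqrt K$, and its exact order remains open.
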